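# The Inexact Quasi-Newton Cimmino method at singular and nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergamaschi, Moret and Zilli proved local convergence of a Broyden-type method, with a block Cimmino preconditioner and inexact inner solves, at a zero $x^*$ with nonsingular Jacobian. We replace nonsingularity by a local error bound, so that the system may be rectangular and its solutions need not be isolated. We assume a Dini-type condition on the Jacobian at the solutions, and full row rank of each row block of $J(x^*)$. With Conjugate Gradient inner iterations stopped at a fixed tolerance, the method converges q-linearly in the energy norm from every starting point near $x^*$ and every initial matrix near $J(x^*)$, of any rank. If the inner iteration also uses a curvature test with a small threshold, and the tolerances tend to zero, the convergence is q-superlinear. The result depends on the inner solver: it can fail for exact solves, and for general inexact solves with nonsummable tolerances.

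*Key words:* Singular nonlinear problems, local error bound, Inexact Quasi-Newton method, row-projection method, Conjugate Gradient.

## 1 Introduction

We consider a consistent system of nonlinear equations

$$F(x)=0,\qquad F:D\subset\mathbb R^n\to\mathbb R^m, \tag{1}$$

with Jacobian $J(x)$. Bergamaschi, Moret and Zilli [2] solve it, for $m=n$, by a Quasi-Newton iteration built on the block Cimmino method. An approximation $A$ of the Jacobian is split into row blocks $A_1,\dots,A_p$ of full row rank, and one sets

$$H=[A_1^+,\dots,A_p^+],\qquad A_i^+=A_i^T(A_iA_i^T)^{-1},\qquad M=HA. \tag{2}$$

The matrix $M$ is a sum of $p$ orthogonal projectors. It is therefore symmetric and positive semidefinite, with range $X=\operatorname{range}(A^T)$, and the Conjugate Gradient (CG) method applies to it. We write $\|\cdot\|$ for the Euclidean norm and

$$|v|=\|v\|_{HA}=(v^TMv)^{1/2}$$

for the energy seminorm, which is a norm on $X$.

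Theorem 3.1 of [2] assumes that $J(x^*)$ is nonsingular and that $(x_0,A)$ is near $(x^*,J(x^*))$. It gives q-linear convergence if the relative errors of the inner solves stay below a constant less than one, and q-superlinear convergence if they tend to zero. Nonsingularity excludes redundant equations and continuous families of solutions. Here we replace it by the local error bound

$$\operatorname{dist}(x,Z)\le\kappa\|F(x)\|\qquad\text{for }x\text{ near }x^*, \tag{3}$$

where $Z$ is the solution set.

Several related results are known. Secant methods for underdetermined systems of full rank are analysed in [11,16]. At isolated singular roots of first order, where (3) fails, Broyden's method converges linearly from suitable regions [4,10]. Under (3), the Levenberg–Marquardt method converges quadratically [17]. So does the rank-$r$ Newton iteration at semiregular zeros [18]. Both evaluate the Jacobian at every step. The closest secant results are those of Martínez and Fernández [12,13], who replace the linear system by a linear program, and of Themelis and Patrinos [15], who use a safeguarded iteration with a modified Broyden update for nonexpansive maps. Both allow nonisolated solutions and reach superlinear convergence.

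We keep the outer iteration and the update of [2] unchanged, and we keep a full neighbourhood of $(x^*,J(x^*))$. In particular $A$ may be singular or arbitrarily ill conditioned, and it may be $J(x_0)$. On such a neighbourhood the exact Broyden method need not converge locally. Convergence comes from the truncated inner iteration, which leaves the components along the small eigenvalues of $M$ almost untouched. The main point of the proof is that these components are bounded, in the mean square, by the later updates of the matrix.

The regularizing effect of truncated CG, and its measurement by the derivative of the residual polynomial at zero, come from the theory of ill-posed problems [6,14]. The curvature test is that of Dembo and Steihaug [5], and the Frobenius norm argument goes back to Broyden, Dennis and Moré [3]. All results are for exact arithmetic.

## 2 The Inexact Quasi-Newton method

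The iteration of [2] makes sense for rectangular or singular $A$, provided the corrections are taken in $X$.

ALGORITHM: INEXACT QUASI-NEWTON CIMMINO

Choose $x_0$ and $A$. Set $B_0=M$ and $k=0$.

WHILE $F(x_k)\ne0$ DO

- find an approximation $s_k\in X$ to the solution $h_k\in X$ of
$$B_kh=-HF(x_k); \tag{4}$$
- set $x_{k+1}=x_k+s_k$ and
$$B_{k+1}=B_k+\frac{\big(HF(x_{k+1})-HF(x_k)-B_ks_k\big)(Ms_k)^T}{|s_k|^2}; \tag{5}$$
- increase $k$ by one.

END WHILE

By (5), $B_k=T_kM$, where $T_k-I$ has rank at most $k$. The matrix $T_k$ maps $X$ into itself and is the identity on $X^\perp$. Hence it is invertible exactly when $B_k$ is invertible on $X$. As in [2], one obtains $z_k=-T_k^{-1}HF(x_k)=Mh_k$ from a $k\times k$ system, and then solves

$$Ms=z_k \tag{6}$$

approximately. The relative error of this solve is

$$\varepsilon_k=\frac{|h_k-s_k|}{|h_k|}. \tag{7}$$

If the algorithm stops, $\bar x$ below denotes its last iterate and all sums end there.

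## 3 Convergence results

Let $S(R)$ be the closed Euclidean ball with centre $x^*$ and radius $R$.

**Assumptions 3.1.** *$F$ is differentiable on an open set $D\supset S(R)$, and $F(x^*)=0$. Let $Z$ be the set of zeros of $F$ in $S(R)$, and put $J_*=J(x^*)$.*

1. *The error bound (3) holds.*
2. *There is a nondecreasing function $\omega$, with $\lim_{t\to0}\sum_{k\ge0}\omega(q^kt)=0$ for every $q\in(0,1)$, such that*
$$\|F(x)-F(y)-J(\zeta)(x-y)\|\le\omega(t)\|x-y\| \tag{8}$$
*whenever $\zeta\in Z$ and $x,y\in S(R)$ lie within distance $t$ of $\zeta$.*
3. *Each of the $p$ row blocks of $J_*$ has full row rank.*

Condition 2 holds if $J$ is Hölder continuous. Condition 3 keeps $H$ bounded for $A$ near $J_*$. With one row per block, it says only that $J_*$ has no zero row. If $J_*$ is nonsingular and $R$ is small, then $Z=\{x^*\}$, conditions 1 and 3 follow, and condition 2 is the regularity hypothesis of [2].

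Let $r=\operatorname{rank}J_*$ and order the eigenvalues of $M$ decreasingly. Call the first $\lambda_{\max}$, the $r$-th $\lambda_+$, and the next one $\lambda_-$, with $\lambda_-=0$ if $r=n$. As $A\to J_*$, the first two tend to positive limits $\lambda_{\max}^*$ and $\lambda_+^*$, while $\lambda_-\to0$. Let $P$ be the spectral projector for the $r$ largest eigenvalues, and set

$$Q=I-P,\qquad b_k=\frac{|Qh_k|}{|h_k|}.$$

The algorithm uses neither $r$ nor these projectors.

**Theorem 3.1.** *Let Assumptions 3.1 hold, and let $\bar\varepsilon\in(0,1)$, $\Lambda\ge0$ and $\tau>0$. There exist $\delta,\eta>0$ with the following property. Suppose that $\|x_0-x^*\|\le\delta$, that $\|A-J_*\|\le\eta$, and that for every $k$*

$$\varepsilon_k\le\bar\varepsilon,\qquad \|Qs_k\|\le\Lambda|Qh_k|. \tag{9}$$

*Then every $B_k$ is invertible on $X$, the iterates converge to a zero $\bar x$ of $F$, and there are $\mu_k\ge0$ such that*

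$$|\bar x-x_{k+1}|\le(\varepsilon_k+\mu_k)\,|\bar x-x_k|,\qquad \sum_k(\mu_k^2+b_k^2)\le\tau^2. \tag{10}$$

*The quantities $|\bar x-x_k|$, $\|\bar x-x_k\|$ and $\|F(x_k)\|$ are equivalent, with constants independent of $k$, $x_0$ and $A$.*

Thus the convergence is q-linear with ratio $\bar\varepsilon+\tau$ when this number is below one. It is q-superlinear, in both norms, if $\varepsilon_k\to0$. The arithmetic-geometric mean and Cauchy–Schwarz inequalities also give

$$|\bar x-x_k|\le\Big(\frac1k\sum_{j<k}\varepsilon_j+\frac{\tau}{\sqrt k}\Big)^k|\bar x-x_0|. \tag{11}$$

For exact steps at a regular root, a rate of this form is due to Lin, Ye and Zhang [9].

If $J_*$ is nonsingular, then $Q=0$, the second condition in (9) is void, and $\bar x=x^*$. So Theorem 3.1 contains the theorem of [2]. The proof is given in Appendix A.

## 4 The inner iteration

We now show that CG produces corrections satisfying (9). Apply it to (6) from $s^{(0)}=0$, with iterates $s^{(j)}$, residuals $g_j=z_k-Ms^{(j)}$ and search directions $d_j$. Given a tolerance $t_k\ge0$, stop at the first $j\ge1$ that satisfies a chosen one of the tests

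$$\|g_j\|\le t_k\|F(x_k)\|\qquad\text{or}\qquad |h_k-s^{(j)}|\le t_k|h_k|. \tag{12}$$

The first is a residual test of the kind used in [2], and the second is (7). The optional curvature test stops the iteration, returning $s^{(j)}$, as soon as

$$d_j^TMd_j\le\gamma\|d_j\|^2. \tag{13}$$

Put $\rho=(\lambda^*_{\max}-\lambda^*_+)/(\lambda^*_{\max}+\lambda^*_+)<1$.

**Theorem 4.1.** *Let Assumptions 3.1 hold, and let $\varepsilon\in(\rho,1)$ and $\tau>0$. Consider the following cases.*

- *(a) Only (12) is used, and $t_k\ge t$ for a fixed $t>0$.*
- *(b) Both (12) and (13) are used, with arbitrary $t_k\ge0$ and a fixed $\gamma\in(0,\lambda^*_+/2)$.*
- *(c) $J$ is Lipschitz continuous near $x^*$ and $A=J(x_0)$. Both (12) and (13) are used, with arbitrary $t_k\ge0$ and $\gamma=\|F(x_0)\|$.*

*In each case there exist $\delta,\eta>0$ such that, if $\|x_0-x^*\|\le\delta$ and $\|A-J_*\|\le\eta$, the algorithm is well defined and converges to a zero $\bar x$ of $F$, with*

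$$|\bar x-x_{k+1}|\le\min\{\varepsilon,\;Ct_k+\mu_k\}\,|\bar x-x_k|,\qquad\sum_k\mu_k^2\le\tau^2. \tag{14}$$

*Here $C$ depends only on $F$, $x^*$ and the partition, and $C=1$ for the second test in (12). In cases (b) and (c) the convergence is q-superlinear whenever $t_k\to0$. If all $t_k=0$, then $|\bar x-x_k|\le(\tau/\sqrt k)^k|\bar x-x_0|$.*

Case (a) is the method of [2] without any safeguard. Case (c) needs no knowledge of the rank or the spectrum of $J_*$, and evaluates one Jacobian in all. The proof is given in Appendix B.

## 5 The role of the hypotheses

**The error bound is necessary.** Fix $A$. Suppose that, from every $x_0$ near $x^*$, a run with $\varepsilon_0\le1$ converges to a zero $\bar x$ and satisfies $|\bar x-x_1|\le\varepsilon|\bar x-x_0|$, with a fixed $\varepsilon<1$. Then

$$(1-\varepsilon)|\bar x-x_0|\le|s_0|\le2|M^+HF(x_0)|.$$

Since $\bar x-x_0\in X$, this gives (3).

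**Exact solves can fail.** Take $p=2$, $x^*=0$ and

$$F(u,v)=\big(u(1+v),\;u(1+v)+u^2\big)^T.$$

This is a linear recombination of a standard example of attraction to critical multipliers [8]. Assumptions 3.1 hold, and the zeros form the line $u=0$. For $u\ne0$ the Jacobian is nonsingular, and the Newton step is $-\frac12(u,1+v)^T$. With $A=J(x_0)$ and an exact solve, the first step therefore has length about $1/2$ from every point near $x^*$ that is not a zero. By Theorem 4.1(c) with $t_k\to0$, the truncated method converges q-superlinearly to a nearby zero from all these points.

**Accuracy alone is not sufficient.** The second condition in (9) cannot be dropped, even if $\delta$ may depend on $A$ and the errors tend to zero.

**Theorem 5.1.** *Let Assumptions 3.1 hold with $m=n$ and $J_*$ singular. Let $t_k\in(0,1)$ and $\sum_kt_k=\infty$. Arbitrarily close to $J_*$ there is a nonsingular $A$ with the following property. Every neighbourhood of $x^*$ contains an $x_0$ from which some choice of corrections with $\varepsilon_k\le t_k$ leads, after finitely many steps, to a system (4) that has no solution.*

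The corrections in this theorem are constructed for the purpose and are not claimed to be CG iterates. The proof is given in Appendix C.

## 6 Conclusions and future topics

For the Inexact Quasi-Newton Cimmino method with CG inner iterations, a local error bound can replace nonsingularity of the Jacobian, as long as the row blocks have full rank and the regularity condition holds at the nearby solutions. Linear convergence needs no change to the algorithm. Superlinear convergence is obtained with the curvature test and vanishing tolerances.

We have not determined whether suitably slow decay of the tolerances gives superlinear convergence in the singular case without that test. Our radii $\delta$ and $\eta$ may depend on the dimension, and we have assumed that $H$ is applied exactly.

## A Proof of Theorem 3.1

Set $G=M^+H$ and $\Phi=GF$. Both take values in $X$, and $GA=M^+M$ is the orthogonal projector onto $X$. The projectors $P$ and $Q$ commute with $M$, so they are orthogonal for both inner products.

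**Lemma A.1.** *There is a constant $C$ such that the following hold for $A$ near $J_*$, for $x$ near $x^*$, and for zeros $\zeta,\zeta'$ near $x^*$.*

*(i) For all vectors $y$ and $v$,*

$$|Gy|\le C\|y\|,\quad \|Pv\|\le C|v|,\quad |v|\le\sqrt p\,\|v\|,\quad |Qv|\le\sqrt{\lambda_-}\,\|Qv\|.$$

*Moreover $\sqrt{\lambda_-}\le C\|A-A'\|$ for every $A'$ of rank at most $r$.*

*(ii) With $\vartheta=\|A-J_*\|+\omega(2\|x-x^*\|)$,*

$$C^{-1}\|F(x)\|\le|\Phi(x)|\le C\|F(x)\|,\qquad |Q\Phi(x)|\le C\vartheta\|F(x)\|.$$

*(iii) $\|J(\zeta)-J(\zeta')\|\le2\omega(2\|\zeta-\zeta'\|)$ and $\operatorname{rank}J(\zeta)\le r$.*

The rank statement is known; see [1].

**Proof of Lemma A.1.** Let $K$ be block diagonal with blocks $(A_iA_i^T)^{-1/2}$. By condition 3, $K$ and $K^{-1}$ are bounded for $A$ near $J_*$. We have

$$M=(KA)^T(KA),\qquad G=(KA)^+K,\qquad |v|=\|KAv\|.$$

Hence $|Gy|\le\|Ky\|$. The next three inequalities follow from $\lambda_+\to\lambda_+^*>0$, from $\lambda_{\max}\le p$, and from the definition of $\lambda_-$. On the null space of $A'$, which has dimension at least $n-r$, we have $|v|\le\|K\|\,\|A-A'\|\,\|v\|$. The Courant–Fischer theorem now gives the bound on $\lambda_-$.

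For (ii), let $\zeta$ be a zero nearest to $x$ and put $e=x-\zeta$. Then $\|e\|\le\kappa\|F(x)\|$ and $\|\zeta-x^*\|\le2\|x-x^*\|$. By (8) at $x^*$,

$$F(x)=Ae+f,\qquad\|f\|\le\kappa\vartheta\|F(x)\|.$$

So $\Phi(x)=GAe+Gf$, where

$$|GAe|=\|KAe\|\ge\frac{1-\kappa\vartheta}{\|K^{-1}\|}\|F(x)\|,\qquad |QGAe|\le\sqrt{\lambda_-}\,\kappa\|F(x)\|.$$

Since $\vartheta$ is small, (ii) follows from (i) with $A'=J_*$.

For the first part of (iii), apply (8) at $\zeta$ and at $\zeta'$ to the pair $\zeta'+v$, $\zeta'$ with $v$ small, and subtract. For the second, use (ii) with $A=J_*$, so that $G$ has rank $r$. Differentiating the lower bound at $\zeta$ gives $\|J(\zeta)v\|\le C|GJ(\zeta)v|$. Thus $G$ is injective on the range of $J(\zeta)$. □

**Proof of Theorem 3.1.** For operators on $X$, let $|\cdot|$ and $|\cdot|_F$ be the operator and Frobenius norms of the energy inner product $\langle\cdot,\cdot\rangle$. Put $W_k=M^+B_k|_X$ and $y_k=\Phi(x_{k+1})-\Phi(x_k)$. Then (4) and (5) become

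$$W_kh_k=-\Phi(x_k),\qquad W_0=I,\qquad W_{k+1}=W_k+\frac{(y_k-W_ks_k)\langle s_k,\cdot\rangle}{|s_k|^2}.$$

Let $q=(1+\bar\varepsilon)/2$ and $a=(1-\bar\varepsilon)/8$. Below, $C$ and $C_1$ depend only on $F$, $x^*$, the partition, $\bar\varepsilon$ and $\Lambda$. We take $\xi>0$ small in terms of these data and $\tau$, and then $\eta\le\xi$. Finally we take $\delta$ so small that Lemma A.1 applies in $S(C_1\delta)$ and

$$\sum_{j\ge0}\omega_j\le\xi^2,\qquad\text{where }\omega_j=\omega(C_1q^j\delta). \tag{A.1}$$

The constant $C_1$ is fixed in Step 1, independently of $\xi$ and $\delta$.

We prove by induction on $k$ that

$$|W_j-I|\le a,\qquad|h_j|\le q^j|h_0|\qquad(0\le j\le k). \tag{A.2}$$

This is clear for $k=0$. Assume it for $k$, and let $j\le k$.

*Step 1: position of the iterates.* By (9) and Lemma A.1(i),

$$(1-\bar\varepsilon)|h_j|\le|s_j|\le2|h_j|,\qquad\|s_j\|\le\|Ps_j\|+\|Qs_j\|\le C|h_j|. \tag{A.3}$$

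Also $|h_0|\le C\delta$, so $x_0,\dots,x_{k+1}\in S(C\delta)$. By (A.2) and Lemma A.1(ii), $|h_j|$ and $\|F(x_j)\|$ are equivalent.

Let $\zeta_i$ be a zero nearest to $x_i$. Then $\|x_j-\zeta_j\|\le C|h_j|$ and

$$\|x_{j+1}-\zeta_{j+1}\|\le\|x_{j+1}-\zeta_j\|\le C|h_j|.$$

We can therefore fix $C_1$ so that all these points lie in $S(C_1\delta/2)$, and $x_j,x_{j+1},\zeta_{j+1}$ lie within $C_1q^j\delta/2$ of $\zeta_j$. From (8) and Lemma A.1(iii),

$$\|F(x_{j+1})-F(x_j)-J(\zeta_j)s_j\|\le\omega_j\|s_j\|,\qquad\|J(\zeta_{j+1})-J(\zeta_j)\|\le2\omega_j, \tag{A.4}$$

and $\|J(\zeta_i)-A\|\le C\xi$ for $i\le k+1$.

*Step 2: contraction.* Set

$$\Delta_j=|W_{j+1}-W_j|=\frac{|y_j-W_js_j|}{|s_j|}.$$

Since $y_j-s_j=G\big(F(x_{j+1})-F(x_j)-As_j\big)$, Step 1 gives $|y_j-s_j|\le C\xi|s_j|$. Hence $\Delta_j\le a+C\xi\le2a$ and $|W_{j+1}-I|\le3a<1/2$. In particular $W_{k+1}$ is invertible, and $|W_{j+1}^{-1}|\le2$.

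The secant equation $W_{j+1}s_j=y_j$ gives $W_{j+1}h_{j+1}=W_jh_j-W_{j+1}s_j$. Consequently

$$h_j=s_j+h_{j+1}+f_j,\qquad f_j=W_{j+1}^{-1}(W_{j+1}-W_j)h_j,\qquad|f_j|\le2\Delta_j|h_j|. \tag{A.5}$$

It follows that

$$|h_{j+1}|\le(\varepsilon_j+2\Delta_j)|h_j|\le(\bar\varepsilon+4a)|h_j|=q|h_j|. \tag{A.6}$$

This proves the second half of (A.2) for $k+1$.

*Step 3: the components along the small eigenvalues.* By (9) and Lemma A.1(i),

$$|Qs_j|\le\sqrt{\lambda_-}\,\Lambda|Qh_j|\le C\xi\, b_j|h_j|.$$

Apply $Q$ to (A.5) and use (A.6). With the convention $b_{k+1}=0$ if $h_{k+1}=0$, we get

$$(1-C\xi)b_j\le q\,b_{j+1}+2\Delta_j.$$

For a sequence $u$ write $[u]=(\sum_{j=0}^ku_j^2)^{1/2}$. The triangle inequality gives

$$(1-C\xi)[b]\le q\,([b]+b_{k+1})+2[\Delta].$$

For $C\xi\le(1-q)/2$ we conclude that

$$[b]\le C\,(b_{k+1}+[\Delta]). \tag{A.7}$$

*Step 4: the matrices.* We compare $W_j$ with the operator

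$$R_j=I+G\big(J(\zeta_j)-A\big)P\qquad\text{on }X.$$

The factor $P$ makes the bounds independent of the conditioning of $A$. Indeed, Lemma A.1(i) and Step 1 give

$$|R_j-I|_F\le C\xi,\qquad|R_{j+1}-R_j|_F\le C\omega_j.$$

Set

$$E_j=W_j-R_j,\qquad\beta_j=\frac{|E_js_j|}{|s_j|},\qquad\nu_j=\frac{|y_j-R_js_j|}{|s_j|},$$

so that $\Delta_j\le\beta_j+\nu_j$. We have

$$y_j-R_js_j=G\big(F(x_{j+1})-F(x_j)-J(\zeta_j)s_j\big)+G\big(J(\zeta_j)-A\big)Qs_j.$$

Therefore (9), (A.3) and (A.4) give $\nu_j\le C(\omega_j+\xi b_j)$. Using (A.1), (A.7) and $b_{k+1}\le1$, we obtain $[\nu]\le C\xi(1+[\beta]+[\nu])$. For small $\xi$ this implies

$$[\nu]^2\le C\xi^2+\tfrac12[\beta]^2. \tag{A.8}$$

The operator $W_{j+1}-R_j$ agrees with $E_j$ on the energy-orthogonal complement of $s_j$, and it sends $s_j$ to $y_j-R_js_j$. Hence

$$|W_{j+1}-R_j|_F^2=|E_j|_F^2-\beta_j^2+\nu_j^2.$$

The left side is at most $C$ by Step 2. Replacing $R_j$ by $R_{j+1}$ therefore increases it by at most $C\omega_j$. Summing over $j\le k$ gives

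$$|E_{k+1}|_F^2+[\beta]^2\le C\xi^2+[\nu]^2.$$

Together with (A.8), this yields

$$|W_{k+1}-I|+[\Delta]\le C\xi. \tag{A.9}$$

Since $C\xi\le a$ for small $\xi$, the induction is complete.

*Step 5: conclusion.* From $h_k=-\Phi(x_k)-(W_k-I)h_k$, (A.9) and Lemma A.1(ii), we get

$$b_k\le C\xi. \tag{A.10}$$

This bound, the invertibility of $W_k$, and the equivalence of $|h_k|$ and $\|F(x_k)\|$ use (9) only for $s_0,\dots,s_{k-1}$. Inserting (A.9) and (A.10) in (A.7) gives

$$\sum_k(b_k^2+\Delta_k^2)\le C\xi^2.$$

By (A.3) and (A.6), the iterates converge to a point $\bar x$ with $\|\bar x-x_k\|\le C|h_k|$. It is a zero of $F$, because $\|F(x_k)\|\le C|h_k|$. Summing (A.5) over $j\ge k$ gives

$$|\bar x-x_k-h_k|\le\sigma_k|h_k|,\qquad\sigma_k=2\sum_{j\ge k}q^{j-k}\Delta_j.$$

Young's convolution inequality gives $\sum_k\sigma_k^2\le C\xi^2$, so $\sigma_k\le1/2$ for small $\xi$. The three quantities in the theorem are therefore all equivalent to $|h_k|$. Finally, by (A.6),

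$$|\bar x-x_{k+1}|\le\frac{1+\sigma_{k+1}}{1-\sigma_k}\,(\varepsilon_k+2\Delta_k)\,|\bar x-x_k|.$$

This is (10), with $\mu_k=C(\sigma_k+\sigma_{k+1}+\Delta_k)$ and $\xi$ sufficiently small. □

## B Proof of Theorem 4.1

We use the following standard properties of CG [6,7] for $Ms=z$, where $z=Mh$, $h\in X$ and $s^{(0)}=0$. The iterates stay in $X$. The residuals are mutually orthogonal, so at most $n$ of them are nonzero. The iterate $s^{(j)}$ minimizes $|h-s|$ over the $j$-th Krylov space. Moreover $h-s^{(j)}=r_j(M)h$, where $r_j(0)=1$ and all roots of the polynomial $r_j$ are real and positive. Finally,

$$s^{(j+1)}=s^{(j)}+\frac{\|g_j\|^2}{|d_j|^2}\,d_j,\qquad d_j=\|g_j\|^2\sum_{i\le j}\frac{g_i}{\|g_i\|^2}.$$

**Lemma B.1.** *Let $\gamma>0$ and $n\lambda_-\le\gamma\le\lambda_+/2$. Suppose that none of $d_0,\dots,d_{j-1}$ satisfies (13). Then*

$$\|Qs^{(j)}\|\le\frac{n\sqrt{\lambda_-}}{\gamma}\,|Qh|,\qquad|Q(h-s^{(j)})|\le|Qh|. \tag{B.1}$$

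*If in addition $g_j\neq0$ and $d_j$ satisfies (13), then*

$$|h-s^{(j)}|\le\sqrt2\,|Qh|. \tag{B.2}$$

**Proof of Lemma B.1.** Put $\Sigma_i=\sum_{l\le i}\|g_l\|^{-2}$. Orthogonality gives $\|d_i\|^2=\|g_i\|^4\Sigma_i$. Also $d_i=\varphi_i(M)z$, where

$$\varphi_i=\|g_i\|^2\sum_{l\le i}\frac{r_l}{\|g_l\|^2},\qquad\varphi_i(0)=\|g_i\|^2\Sigma_i.$$

Let $\pi_i=-r_i'(0)$, which is the sum of the reciprocals of the roots of $r_i$. The recurrence for the iterates gives, for $i<j$,

$$\pi_{i+1}-\pi_i=\frac{\|g_i\|^2}{|d_i|^2}\,\varphi_i(0)=\frac{\|d_i\|^2}{|d_i|^2}<\frac1\gamma.$$

Hence $\pi_i\le n/\gamma$ for $i\le j$, and every root of $r_i$ is at least $\gamma/n\ge\lambda_-$. For $\lambda\in[0,\lambda_-]$ we thus have

$$0\le r_i(\lambda)\le1,\qquad1-r_i(\lambda)\le n\lambda/\gamma.$$

Since $\|MQh\|\le\sqrt{\lambda_-}\,|Qh|$, this proves (B.1) for every index $i\le j$.

Now let $d_j$ satisfy (13). Then $\lambda_+\|Pd_j\|^2\le\gamma\|d_j\|^2$, so $\|d_j\|^2\le2\|Qd_j\|^2$. On $[0,\lambda_-]$ we have $0\le\varphi_j\le\varphi_j(0)$. Consequently

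$$\|g_j\|^4\Sigma_j=\|d_j\|^2\le2\|g_j\|^4\Sigma_j^2\,\|Qz\|^2,$$

that is, $2\Sigma_j\|Qz\|^2\ge1$. The sum $\Sigma_j$ has at most $n$ terms, so for some $i\le j$

$$\|g_i\|^2\le2n\|Qz\|^2\le2n\lambda_-|Qh|^2\le\lambda_+|Qh|^2.$$

For this index, $|P(h-s^{(i)})|^2\le\|g_i\|^2/\lambda_+\le|Qh|^2$. Together with (B.1) and the monotonicity of the energy error, this gives (B.2). □

**Proof of Theorem 4.1.** In case (a), introduce $\gamma=\lambda_+^*/3$ for the analysis only. In cases (a) and (b), if $\eta$ is small, the inequalities on $\gamma$ in Lemma B.1 hold and $n\sqrt{\lambda_-}/\gamma\le\Lambda:=1$.

In case (c), let $\zeta_0$ be a zero nearest to $x_0$. Lemma A.1(i) and (iii), the Lipschitz condition and (3) give

$$\sqrt{\lambda_-}\le C\|J(x_0)-J(\zeta_0)\|\le C\|F(x_0)\|=C\gamma.$$

So for small $\delta$ the inequalities on $\gamma$ again hold, and $n\sqrt{\lambda_-}/\gamma$ is bounded by a constant $\Lambda$ independent of $x_0$.

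We apply Theorem 3.1 with this $\Lambda$, with $\bar\varepsilon=(\rho+\varepsilon)/2$, and with a small $\tau'$ in place of $\tau$. We verify (9) by induction. Suppose it holds for $s_0,\dots,s_{k-1}$. By (A.10) and the sentence following it, $h_k$ is defined, $b_k\le\tau'$, and $|h_k|$ is equivalent to $\|F(x_k)\|$.

Suppose that CG reaches a first direction $d_j$ satisfying (13), with $g_j\ne0$. By (B.2),

$$|h_k-s^{(j)}|\le\sqrt2\,b_k|h_k|,\qquad\|g_j\|\le\sqrt{2p}\,b_k|h_k|.$$

For small $\tau'$ this forces $j\ge1$. In case (a) it also shows that both tests (12) hold at $j$, provided $\tau'$ is small in terms of $t$. Thus, in every case, CG takes at least one step and never moves along a direction satisfying (13). Then (B.1) gives the second condition in (9).

Comparing $s^{(1)}$ with $2z_k/(\lambda_{\max}+\lambda_+)$ gives

$$\varepsilon_k\le\frac{\lambda_{\max}-\lambda_+}{\lambda_{\max}+\lambda_+}+b_k\le\bar\varepsilon$$

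for small $\eta$ and $\tau'$. This is the first condition in (9), so Theorem 3.1 applies.

It remains to bound $\varepsilon_k$ by the tolerance. An exit by (13) gives $\varepsilon_k\le\sqrt2\,b_k$. An exit by the second test in (12) gives $\varepsilon_k\le t_k$. An exit by the first gives, using (B.1),

$$|h_k-s_k|\le\|g_j\|/\sqrt{\lambda_+}+|Qh_k|\le(Ct_k+b_k)|h_k|.$$

Hence $\varepsilon_k\le\min\{\bar\varepsilon,\;Ct_k+\sqrt2\,b_k\}$. Substitute this in (10) and rename $\mu_k+\sqrt2\,b_k$ as $\mu_k$. For small $\tau'$ we obtain (14). The last assertions of the theorem follow as for (11). □

## C Proof of Theorem 5.1

Let $A=J_*+E$, where $E$ vanishes on $(\ker J_*)^\perp$ and maps $\ker J_*$ bijectively onto $\operatorname{range}(J_*)^\perp$. The norm of $E$ can be taken arbitrarily small. Then $A$ is nonsingular, $\Phi=A^{-1}F$, and $L=A^{-1}J_*$ is a projector with $0\ne L\ne I$. From now on, lengths and angles refer to the energy inner product.

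Choose unit vectors $v,w$ with $Lv=v$ and $Lw=0$, at an angle $\theta\in(0,\pi/2]$, and let $Y$ be their span. Let $u(\phi)\in Y$ be the unit vector at angle $\phi$ from $v$ towards $w$. Then

$$Lu(\phi)=\ell(\phi)v,\qquad\ell(\phi)=\frac{\sin(\theta-\phi)}{\sin\theta}.$$

Since $\sum t_k=\infty$, we can choose $N$ and angles $\alpha_k\in(0,\arcsin t_k)$ with $\sum_{k<N}\alpha_k=\theta$. Call the last angle $\alpha^*$, and then let $\alpha_{N-1}$ vary in a small closed interval centred at $\alpha^*$. Put $\phi_k=\sum_{j<k}\alpha_j$.

Define $O_k$ to be the identity on $Y^\perp$, and $\cos\alpha_k$ times the rotation by $\alpha_k$ on $Y$. Then $|O_k-I|=\sin\alpha_k$. So the corrections $s_k=O_kh_k$ satisfy $\varepsilon_k\le t_k$.

First run this iteration on the linear map $\Phi(x)=Lx$, from $x_0=v$. We claim that, for $k\le N$, the operator $W_k$ preserves $Y$ and is the identity on $Y^\perp$, and that

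$$W_ku(\phi_k)=\ell(\phi_k)v,\qquad\det W_k=\ell(\phi_k)\prod_{j<k}\cos\alpha_j,\qquad Lx_k=c_kv,\quad c_k\ne0.$$

This holds for $k=0$. If it holds for some $k<N$, then $W_k$ is invertible and

$$s_k=-\frac{c_k\cos\alpha_k}{\ell(\phi_k)}\,u(\phi_{k+1}).$$

The invariance statements follow from $s_k\in Y$ and $LY\subset Y$, and the secant equation gives the first identity for $k+1$. The rank-one determinant formula gives

$$\frac{\det W_{k+1}}{\det W_k}=\big\langle u(\phi_{k+1}),W_k^{-1}Lu(\phi_{k+1})\big\rangle=\frac{\ell(\phi_{k+1})}{\ell(\phi_k)}\cos\alpha_k.$$

Finally,

$$c_{k+1}=c_k\,\frac{\sin\alpha_k\,\cos(\theta-\phi_{k+1})}{\sin(\theta-\phi_k)}\ne0.$$

This proves the claim. In particular, $\det W_N$ vanishes only at $\alpha_{N-1}=\alpha^*$, and it changes sign there.

At $\alpha^*$ the last step is parallel to $w$. For a unit vector $w'\in Y$ orthogonal to $w$, we therefore have $W_Nw'=W_{N-1}w'$. This vector is not a multiple of $v$, because $W_{N-1}^{-1}v$ is parallel to $u(\phi_{N-1})$, which is not orthogonal to $w$. Hence the augmented matrix $[W_N,\,Lx_N]$ has rank $n$ at $\alpha^*$.

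Now run the same iteration on $F$ from $x_0=x^*+\sigma v$. After rescaling, this is the iteration for the map $x\mapsto\Phi(x^*+\sigma x)/\sigma$. As $\sigma\to0$, this map tends to $L$ uniformly on bounded sets. The first $N$ steps and $W_N$ therefore converge to those of the linear run, uniformly in $\alpha_{N-1}$, and they are continuous in $\alpha_{N-1}$.

For small $\sigma$, the intermediate value theorem gives an angle $\alpha_{N-1}(\sigma)$ at which $\det W_N=0$, and $\alpha_{N-1}(\sigma)\to\alpha^*$ as $\sigma\to0$. For that run the augmented matrix $[W_N,\,\Phi(x_N)/\sigma]$ still has rank $n$. Thus $\Phi(x_N)\notin\operatorname{range}(W_N)$, and (4) has no solution at $k=N$. □
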